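\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fh}{\hat f}
\newcommand{\Wo}{\mathring{W}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Piecewise Convex Function Estimation:\\
Constraints of Any Order and the Exact Range of Finite Dimensional Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smoothing splines which penalize the $L_p$ norm of the $m$th derivative and constrain the sign of the $\ell$th. Riedel proved representation and duality theorems for $\ell\le m$, and reduced the dual functional to a finite dimensional form for $\ell=m$. We remove the restriction on $\ell$ and determine all triples $(m,\ell,p)$ for which such a reduction exists. With $q=p/(p-1)$, they are those for which $|\ell-m|\le2$, or $\ell=0$, or $m=1$, or $q$ is an integer and $\ell-m>(q-1)(m-1)$. For these triples the number of pieces of the estimate is linear in the number of measurements and change points. For all others it is infinite on an open set of data, and the dual functional is not definable in any o-minimal structure. We also prove Riedel's conjecture that optimal change points exist.
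\end{abstract}

\section{Introduction}

The appeal of a smoothing spline is that a variational problem over a function space has a solution described by finitely many numbers. Shape constraints suppress spurious oscillations in the fit, but they impose a continuum of inequalities and create knots at unknown locations. In this article we determine when the finite description survives.

The estimate $\fh$ minimizes a convex function of $N$ residuals plus a multiple of $\int|f^{(m)}|^p$, where $1<p<\infty$. The sign of $f^{(\ell)}$ must alternate at $K$ change points. For $\ell\le m$, Riedel \cite[Theorems 4.1 and 6.1]{R} characterized $\fh$ and derived a dual problem in $N$ variables, extending \cite{MSSW,MU,U}. Each evaluation of his dual functional requires a projection onto an infinite dimensional cone. He computed this projection for $\ell=m$, and noted that only partial results were available for $\ell<m$. The range $\ell>m$, which includes 3-convex and 4-convex fits with the cubic spline penalty, was excluded.

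We treat all $m\ge1$ and $\ell\ge0$. Let $q=p/(p-1)$. We say that $(m,\ell,p)$ is of {\em finite type} if at least one of the following holds:
\begin{equation}\label{FT}
|\ell-m|\le2;\qquad \ell=0;\qquad m=1;\qquad
q\in\mathbb{N}\ \text{ and }\ \ell-m>(q-1)(m-1).
\end{equation}
Our main result, Theorem \ref{main}, is that (\ref{FT}) is necessary and sufficient for a finite dimensional reduction. Under (\ref{FT}), the estimate has $O(N+K)$ explicit pieces and the dual functional is the value of a finite dimensional problem. Otherwise, the estimate has infinitely many pieces on an open set of data, and the dual functional, as a function of the multipliers and the measurement times, is not definable in any o-minimal structure. This rules out every formula built from finitely many algebraic operations, exponentials, logarithms and finite dimensional optimizations, whether or not it refers to knots.

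For $p=2$, the reduction fails exactly when $3\le|\ell-m|<m$. For $\ell>m$ the answer depends on the arithmetic of $p$. If $m=2$ and $\ell=5$, for example, it exists only for $p=2$ and $p=3/2$.

Finite descriptions were known for $\ell=m$ \cite{EA,MSSW,R} and, with $p=2$, for monotone cubic and for nonnegative interpolating splines \cite{FOO,OO}. Numerical methods for general constraints typically work in a fixed spline space; see \cite{AK} for a recent example. On the negative side, Robbins \cite{Rob} discovered that the minimizer of $\int(z+\frac12|z'''|^2)$ over $z\ge0$ can touch zero infinitely often. His problem is the local form of the case $(4,1,2)$, and his phenomenon underlies our counterexamples. Related time-optimal problems are studied in \cite{W}.

Sections \ref{FA} and \ref{CC} contain preliminaries. Section \ref{REP} shows that the cases $\ell<m$ and $\ell>m$ lead to the same obstacle problem, and counts the pieces. Section \ref{INF} constructs estimates with infinitely many pieces. The duality theorems are in Section \ref{DUAL}. In Section \ref{CP} the change points are allowed to vary.

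\section{Functional Analysis Preliminaries}\label{FA}

Throughout, $d=|\ell-m|$ and $\phi_p(s)=|s|^{p-1}\operatorname{sgn}s$, so that $\phi_q$ is the inverse of $\phi_p$. We write $D$ for the distributional derivative and $\Pi_n$ for the polynomials of degree less than $n$, with $\Pi_0=\{0\}$. The Sobolev space $W_{m,p}(I)$ consists of the functions with $m$ derivatives in $L_p(I)$. If $I$ is omitted, it is $[0,1]$. The subspace $\Wo_{m,p}(I)$ consists of the functions whose derivatives of order less than $m$ vanish at both ends. A nonnegative element of $\Wo_{m,p}(I)$ is a norm limit of nonnegative test functions: extend it by zero, contract it towards the midpoint, and mollify.

An {\em o-minimal structure} is a family of subsets of the spaces $\RR^n$ which contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\RR$ are finite unions of points and intervals. Its members, and the functions whose graphs are members, are called {\em definable}. For a function with values in $(-\infty,\infty]$, this refers to its finite part. Suprema over definable families and derivatives of definable functions are definable. For each $j$, a definable function on an interval is $C^j$ off a finite set \cite{vdD}. The semialgebraic sets form an o-minimal structure, and so does the structure $\RR_{\rm an,exp}$ generated by the restricted analytic functions and the exponential \cite{DMM}.

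\begin{lemma}[{\cite[Remark 2.3, Theorem 2.4]{CCRS}}]\label{int}
For a globally subanalytic set $X$, let ${\cal C}^{\RR}(X)$ be the algebra generated by the real powers and logarithms of positive globally subanalytic functions on $X$. Its elements are definable in $\RR_{\rm an,exp}$. If $F\in{\cal C}^{\RR}(X\times\RR)$ and $F(x,\cdot)$ is integrable for every $x$, then $x\mapsto\int F(x,s)\,ds$ belongs to ${\cal C}^{\RR}(X)$.
\end{lemma}

Semialgebraic sets and functions are globally subanalytic.

\section{Convex Cone Constraints of Any Order}\label{CC}

For change points ${\bf x}=(x_1,\ldots,x_K)\in[0,1]^K$, put
\begin{equation}\label{cone}
\omega(t)=\pm\prod_{k=1}^K(x_k-t),\qquad
V=V_\omega=\{f\in W_{m,p}:\ \omega f^{(\ell)}\ge0\},
\end{equation}
where the inequality holds in the sense of distributions on $(0,1)$. This is a closed convex cone for every $\ell$. For $\ell\le m$ and distinct interior change points, it is the cone of \cite{R} or its negative. Let $\Omega=(0,1)\setminus\{x_1,\ldots,x_K\}$, and let $V^+$ be the set of $\Gamma\in W_{m,p}^*$ which are nonnegative on $V$.

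Dual cones of this kind are studied in \cite{DUX} for $\ell$-convex functions in $L_p$, and in \cite[Lemma 3.1]{R} for $\ell\le m$. We need the following form.

\begin{lemma}\label{polar}
Let $\Gamma\in V^+$ and $f\in V$, with $\Gamma f=0$.

(a) If $\ell<m$, then $\Gamma g=\mu(g^{(\ell)})$ for some $\mu\in W_{d,p}^*$. In this case put $z=f^{(\ell)}$.

(b) If $\ell\ge m$, then $\Gamma g=(-1)^d\int z^{(d)}g^{(m)}$ for some $z\in\Wo_{d,q}$. In this case put $\mu=f^{(\ell)}$.

\noindent In both cases $\omega z\ge0$ and $\omega\mu\ge0$. On $\Omega$, $\mu$ is a Radon measure and $z\mu=0$. Conversely, if $\ell\ge m$ and $\omega=1$, every nonnegative $z\in\Wo_{d,q}$ defines an element of $V^+$ by the formula in (b).
\end{lemma}

\pf (a) Since $\pm\Pi_\ell\subset V$, the functional $\Gamma$ factors through $D^\ell:W_{m,p}\to W_{d,p}$. We have $\mu(\omega\psi)\ge0$ for test functions $\psi\ge0$, so $\mu$ is a measure on $\Omega$. If $\eta\in C_c^\infty(\Omega)$ and $0\le\eta\le1$, then $\mu(\eta z)$ and $\mu((1-\eta)z)$ are nonnegative with sum zero. Hence $z\mu=0$ on $\Omega$.

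(b) The cone $V$ is defined by the nonnegativity of the functionals $g\mapsto(-1)^d\int(\omega\psi)^{(d)}g^{(m)}$, where $0\le\psi\in C_c^\infty(0,1)$. By the bipolar theorem and reflexivity, $V^+$ is their norm closure. The norm of such a functional is equivalent to the $W_{d,q}$ norm of $\omega\psi$. So $\Gamma$ has the stated form, with $z=\lim\omega\psi_j$. The convergence is uniform if $d\ge1$. If $d=0$, it holds almost everywhere along a subsequence and $\mu$ is absolutely continuous. Since $\int\psi_j\,d(\omega\mu)\to\Gamma f=0$, Fatou's lemma gives $z\mu=0$ on $\Omega$. The converse follows from the density statement in Section \ref{FA}. \eop

\section{Robust splines: Representations and Knots}\label{REP}

Let $L_1,\ldots,L_N$ be bounded linear functionals on $W_{m,p}$ which do not all vanish on any nonzero element of $\Pi_m$. Given data $y\in\RR^N$ and $\lambda>0$, we minimize
\begin{equation}\label{VP}
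\VP[f]=\frac\lambda p\int_0^1|f^{(m)}|^p+\sum_{i=1}^N\rho_i(y_i-L_if)
\end{equation}
over $V$. Each $\rho_i:\RR\to\RR$ is strictly convex and tends to $+\infty$ at $\pm\infty$. The growth condition gives the coercivity which is also used in \cite{R}.

For $\alpha\in\RR^N$, define $w\in L_q$ by requiring that $\lambda\int wg^{(m)}=\sum\alpha_iL_ig$ whenever $g(0)=\cdots=g^{(m-1)}(0)=0$. The next theorem extends \cite[Theorem 4.1]{R} to all $\ell$, by the same convex analysis.

\begin{thm}\label{rep}
The functional (\ref{VP}) has a unique minimizer $\fh$ in $V$. A function $f\in V$ is this minimizer if and only if there are $\alpha_i\in\partial\rho_i(y_i-L_if)$ such that
\begin{equation}\label{KKT}
\Gamma\in V^+,\quad\Gamma f=0,\qquad\text{where }\
\Gamma g=\int\phi_p(f^{(m)})g^{(m)}-\frac1\lambda\sum\alpha_iL_ig .
\end{equation}
Whenever (\ref{KKT}) holds, $u=f^{(m)}$ and the pair $(z,\mu)$ of Lemma \ref{polar} satisfy
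\begin{equation}\label{EL}
\mu=(-1)^dD^d[\phi_p(u)-w]\quad(\ell<m),\qquad
(-1)^dz^{(d)}=\phi_p(u)-w\quad(\ell\ge m).
\end{equation}
\end{thm}

\pf The expression $\|f^{(m)}\|_p+\sum|L_if|$ is an equivalent norm on $W_{m,p}$. Thus $\VP$ is continuous, coercive and strictly convex, and it has a unique minimizer on $V$. The sum and chain rules for subdifferentials \cite[Ch.~I]{ET} give (\ref{KKT}). Applying $\Gamma$ to functions $g$ with $g(0)=\cdots=g^{(m-1)}(0)=0$ gives (\ref{EL}). \eop

Unless stated otherwise, from now on $L_if=f(t_i)$, with $0\le t_1<\cdots<t_N\le1$ and $N\ge m$. Then
\[
w(t)=\frac1\lambda\sum_i\alpha_i\frac{(t_i-t)_+^{m-1}}{(m-1)!}.
\]
We call $f$ {\em flat} on an interval if $f\in\Pi_\ell$ there, so that the constraint is active. We call it {\em free} if $\phi_p(f^{(m)})\in\Pi_m$ there, so that the unconstrained Euler equation holds. Let $S_M$ be the set of $f\in W_{m,p}$ which consist of at most $M$ flat or free pieces. This family has finitely many parameters.

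The points $t_i$ and $x_k$ cut $(0,1)$ into at most $N+K+1$ open {\em gaps}, on each of which $w\in\Pi_m$. For $d\ge1$, define on each gap
\[
\begin{array}{llll}
\ell<m:& A(t,\xi)=\phi_p(\xi),& P=-(-1)^dw^{(d)},&\beta=p,\\[3pt]
\ell>m:& A(t,\xi)=(-1)^d\bigl[\phi_q(w+(-1)^d\xi)-\phi_q(w)\bigr],& P=D^d\phi_q(w),&\beta=q.
\end{array}
\]
In both cases $A$ is strictly increasing in $\xi$ and $A(t,0)=0$.

We subdivide the gaps into open {\em cells}, on each of which $P$ is smooth and is either identically zero or nowhere zero. If $\ell<m$, then $P\in\Pi_\ell$, and we cut at its isolated zeros. If $\ell>m$ and $w$ is constant, then $P=0$. If $\ell>m$ and $w$ is not constant, then off the zeros of $w$,
\[
P=\phi_q(w)w^{-d}Q_d,\qquad Q_0=1,\quad Q_{j+1}=(q-1-j)w'Q_j+wQ_j',
\]
so $\deg Q_d\le d(m-2)$. We cut at the isolated zeros of $w$ and of $Q_d$. For $d\ge1$, each of the last three conditions in (\ref{FT}) forces $P=0$ on every cell. Hence a triple of finite type has at most $3m$ cells in each gap.

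On a cell we may assume that $\omega>0$, after changing the signs of $f,w,z,\mu$ if necessary. By Lemma \ref{polar}, the two equations (\ref{EL}) then become the same obstacle problem:
\begin{equation}\label{OB}
z\ge0,\quad\mu\ge0,\quad z\mu=0,\qquad
(-1)^dD^da+P=\mu,\quad a=A(t,z^{(d)}).
\end{equation}
Note that $a$ has the sign of $z^{(d)}$ and belongs to the dual of $L_\beta$. By mollification, every $\zeta\in W_{d,\beta}$ with compact support in the cell satisfies
\begin{equation}\label{weak}
\int\bigl(a\zeta^{(d)}+P\zeta\bigr)=\int\zeta\,d\mu .
\end{equation}

For $\ell=0$ and $p=2$, statements like part (a) below appear in \cite{OO}.

\begin{lemma}\label{cell}
Let (\ref{OB}) hold on a cell. Let $Z$ be the set of zeros of $z$ in the cell, and $F\subset Z$ the set where $z,z',\ldots,z^{(d-1)}$ all vanish.

(a) If $P\le0$, then $Z$ is an interval or has at most $d$ points.

(b) If $P>0$, then $F$ is empty, a point or an interval, and the points of $Z\setminus F$ are isolated in $Z$. If $d\le2$, then $Z=F$.
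\end{lemma}

\pf (a) Here $(-1)^dD^da\ge0$. Suppose that $z$ vanishes on a subinterval. Then so does $a$. Integrating outwards shows that $a$, and hence $z^{(d)}$, has one sign on each side of this subinterval. So $z$ is monotone on each side and $Z$ is an interval.

Suppose instead that $z$ vanishes on no subinterval and has $n$ distinct zeros. It takes positive values before, between and after them. So $z'$ has at least $2n-1$ sign changes, and $z^{(d)}$ has at least $2n-d$. Since $a^{(d-1)}$ is monotone, $a$ has at most $d$ sign changes. Hence $n\le d$.

(b) If $s<s'$ belong to $F$, take $\zeta=z1_{[s,s']}$ in (\ref{weak}). This gives $\int_s^{s'}(az^{(d)}+Pz)=0$. Both terms are nonnegative, so $z=0$ on $[s,s']$. The points of $Z\setminus F$ are isolated by Taylor's formula. Finally, $Z=F$ by definition if $d=1$, and because zeros are minima if $d=2$. \eop

\begin{thm}\label{count}
For every $(m,\ell,p)$ there is a closed countable subset of $[0,1]$, with finitely many accumulation points, such that $\fh$ is flat or free on each complementary interval. If $(m,\ell,p)$ is of finite type, then
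\begin{equation}\label{M}
\fh\in S_M,\qquad M=3m(d+2)(N+K+1).
\end{equation}
\end{thm}

\pf If $d=0$, then (\ref{EL}) and Lemma \ref{polar} give the known formula
\begin{equation}\label{clip}
\phi_p(u)=w\ \text{ where }\omega w>0,\qquad u=0\ \text{ elsewhere},
\end{equation}
so each gap contains at most $m$ pieces.

Let $d\ge1$, and consider an open subinterval of a cell. If $z\equiv0$ on it, then by (\ref{EL}) $\fh$ is flat when $\ell<m$ and free when $\ell>m$. If $z$ has no zero on it, then $\mu=0$, and $\fh$ is free when $\ell<m$ and flat when $\ell>m$. It therefore suffices to cut each cell at the boundary points of $Z$. By Lemma \ref{cell}, these can accumulate only at the ends of the cell and of $F$. For a triple of finite type we have $d\le2$ or $P=0$. Then $Z$ is an interval or has at most $d$ points, and the cell contains at most $d+2$ pieces. \eop

\section{Robust splines with infinitely many knots}\label{INF}

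We now show that (\ref{FT}) cannot be relaxed. No special choice of the measurement times or of $\lambda$ is needed.

\begin{thm}\label{wild}
Suppose that $(m,\ell,p)$ is not of finite type. Let $\omega=1$, let the $\rho_i$ be differentiable, and let $N\ge2\max(m,\ell)+2$. For every $\lambda>0$ and all $t_1<\cdots<t_N$, there are a gap $I$ and a nonempty open set of $y\in\RR^N$ for which $\mu$ has atoms at infinitely many isolated zeros of $z$ in $I$. For these data, $\fh$ belongs to no $S_M$.
\end{thm}

We first show that a small solution of (\ref{OB}) with $P>0$ vanishes on an interval. The argument is an energy method in the manner of Bernis \cite{B}, with Widman's hole filling \cite{Wi}.

\begin{lemma}\label{core}
Let (\ref{OB}) hold on an open interval $J$. Suppose that $\gamma>1$, $z\in W_{d,\gamma}(J)$, and
\[
P\ge C_0^{-1},\qquad C_0^{-1}|z^{(d)}|^{\gamma-1}\le|a|\le C_0|z^{(d)}|^{\gamma-1}.
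\]
Put $E(J)=\int_J(|z^{(d)}|^\gamma+z)$ and $\kappa=(1-1/\gamma)/(d+1-1/\gamma)$. Then $z$ vanishes at all points farther than $CE(J)^\kappa$ from the ends of $J$, where $C$ depends only on $d,\gamma,C_0$.
\end{lemma}

\pf Let $h=E(J)^\kappa$. We may assume that $0<2h<|J|$. Remove an interval of length $h$ from each end of $J$, leaving $J'$. Choose $\eta\in C_c^\infty(J)$ with $0\le\eta\le1$, $\eta=1$ on $J'$ and $|\eta^{(j)}|\le Ch^{-j}$ for $j\le d$. On each removed interval $H$, the rescaled Sobolev inequality and H\"older's inequality give, for $j<d$,
\[
\sup_H|z^{(j)}|\le C\bigl(h^{-j-1}E(H)+h^{d-j-1/\gamma}E(H)^{1/\gamma}\bigr),\qquad
\int_H|a|\le Ch^{1/\gamma}E(H)^{1-1/\gamma}.
\]
Take $\zeta=\eta z$ in (\ref{weak}). The right side is zero, so Leibniz's rule yields
\[
E(J')\le C\sum_H\bigl(h^{1/\gamma-d-1}E(H)^{2-1/\gamma}+E(H)\bigr)
\le2C\bigl(E(J)-E(J')\bigr).
\]
The last step uses $h^{d+1-1/\gamma}=E(J)^{1-1/\gamma}$. Thus $E(J')\le\vartheta E(J)$, where $\vartheta=2C/(1+2C)<1$. Repeat the argument on $J'$, and so on. The energies tend to zero, and the total length removed at each end is at most $E(J)^\kappa/(1-\vartheta^\kappa)$. \eop

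\noindent{\em Proof of Theorem \ref{wild}.}
We have $d\ge3$, $\ell\ge1$ and $m\ge2$. Put $n=\max(m,\ell)$ and $I=(b,c)=(t_{n+1},t_{n+2})$.

\medskip\noindent{\em Step 1: a polynomial for which $P>0$.}
If $\ell<m$, let $w_0=-(-t)^d/d!$. If $\ell>m$, let $w_0=\pm(1+t)$ when $q$ is not an integer, and $w_0=\pm(1+t)^{m-1}$ when it is. In all cases $w_0\in\Pi_m$. Let $A_0,P_0$ correspond to $w_0$. If $\ell<m$, then $P_0=1$. If $\ell>m$, then $\phi_q(w_0)=\pm(1+t)^\nu$, and $\nu\notin\{0,\ldots,d-1\}$ because (\ref{FT}) fails. We choose the sign so that $P_0>0$ on $[0,1]$.

\medskip\noindent{\em Step 2: a criterion for infinitely many atoms.}
We claim that there is a $\delta>0$ with the following property. Let (\ref{OB}) hold on $I$ for some $w\in\Pi_m$, and suppose that
\begin{equation}\label{open}
\|z\|_{W_{d,\beta}(I)}<\delta,\qquad z'(c)<0<z''(c),\qquad
\begin{cases}\sup_I|P-1|<\delta&(\ell<m),\\ \sup_I|w-w_0|<\delta&(\ell>m).\end{cases}
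\end{equation}
Then $\mu$ has atoms at infinitely many isolated zeros of $z$.

For small $\delta$, $P$ has a fixed positive lower bound. Let $J$ be the middle half of $I$. If $\ell<m$, Lemma \ref{core} applies on $J$ with $\gamma=p$.

If $\ell>m$, then $u=\phi_q(w+(-1)^dz^{(d)})$ is bounded in $L_1(I)$, and $D^du=\mu\ge0$. Testing with a fixed cutoff bounds $\mu(J)$. On $J$, $u$ is a $d$-fold integral of $\mu$ plus an element of $\Pi_d$, and the latter is controlled by the $L_1$ bound. Hence $u$ and $z^{(d)}$ are bounded on $J$, uniformly for small $\delta$. The quotient $A(t,\xi)/\xi$ extends to a positive continuous function of $(w(t),\xi)$ on $(\RR\setminus\{0\})\times\RR$, and $w$ stays away from zero. So Lemma \ref{core} applies with $\gamma=2$ and a fixed $C_0$.

In either case $E(J)\le C\delta$. For small $\delta$, the set $F$ of Lemma \ref{cell} is therefore a nondegenerate interval. Its right end $s_0$ is less than $c$, since $z'(c)\ne0$. The zeros of $z$ in $(s_0,c)$ are isolated, and they carry $\mu$ there.

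Suppose that only finitely many of them are atoms. Let $s_2$ be the first, or $s_2=c$ if there is none. Since $a=0$ just to the left of $s_0$,
\[
(-1)^da^{(d-1)}(t)=\mu(\{s_0\})-\int_{s_0}^tP,\qquad s_0<t<s_2 .
\]
This function is nonnegative on an initial part of $(s_0,s_2)$ and nonpositive on the rest, where either part may be empty. Integration from $s_0$ preserves this pattern. The functions $a,\ldots,a^{(d-2)}$ and $z,\ldots,z^{(d-1)}$ vanish at $s_0$, and $z^{(d)}$ has the sign of $a$. Hence $(-1)^dz''$ has the same pattern.

Now $z$ cannot be concave on an interval starting at $s_0$, since it would vanish there. So for either parity of $d$, there is an $s_1\in(s_0,s_2]$ such that $z$ is convex on $[s_0,s_1]$ and concave on $[s_1,s_2]$, and $z(s_1)>0$. If $s_2<c$, then $z(s_2)=z'(s_2)=0$, and concavity gives $z(s_1)\le0$. If $s_2=c$, then $z''(c)>0$ forces $s_1=c$, and convexity gives $z'(c)\ge0$. Both are contradictions, and the claim follows.

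\medskip\noindent{\em Step 3: a solution on $I$.}
Let $\Phi(t,\xi)=\int_0^\xi A_0(t,s)\,ds$. This function is continuous, convex in $\xi$, positive for $\xi\ne0$, and comparable to $|\xi|^\beta$ for large $|\xi|$. For $\epsilon>0$, minimize
\[
\int_I\bigl[\Phi(t,z^{(d)})+P_0z\bigr]\quad\text{subject to}\quad
z\ge0,\quad z-\epsilon e^{-t}\in\Wo_{d,\beta}(I).
\]
A minimizer exists by convexity and coercivity. It satisfies (\ref{OB}) with $w=w_0$, because all nonnegative variations are allowed, and variations of both signs are allowed where $z>0$.

Comparison with $\epsilon e^{-t}$ shows that the minimum tends to zero with $\epsilon$. For each $r>0$ we have $|\xi|^\beta\le r+C_r\Phi(t,\xi)$, so the minimizer tends to zero in $W_{d,\beta}(I)$. Since $d\ge3$, the boundary conditions give $z'(c)<0<z''(c)$. Fix $\epsilon$ so small that (\ref{open}) holds, and call the solution $(z_0,\mu_0)$. As $z_0$ is positive at $b$ and $c$, the measure $\mu_0$ has compact support in $I$.

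\medskip\noindent{\em Step 4: extension to $[0,1]$.}
We construct $f\in V$ and $\alpha\in\RR^N$ which satisfy (\ref{KKT}) and (\ref{open}), with $z=z_0$ on $I$. The reflection $z(t)\mapsto z(1-t)$, $(u,w)(t)\mapsto(-1)^d(u,w)(1-t)$ preserves the equations. We therefore describe the extension to the right of $I$, and use its mirror image on the left.

Let $B\ge0$ be the B-spline of degree $n-1$ with knots $t_{n+2},\ldots,t_{2n+2}$. Put $\tau=t_{2n+1}$, so that $B>0$ on $(c,\tau]$. Any $Q\in\Pi_n$ has a unique expansion $\sum_{i=n+2}^{2n+1}c_i(t_i-t)^{n-1}$. Put $\bar Q=\sum c_i(t_i-t)_+^{n-1}$. Then $\bar Q=Q$ for $t\le c$ and $\bar Q=0$ for $t\ge\tau$.

{\em The case $\ell<m$.} On $I$, $v=\phi_p(z_0^{(d)})$ satisfies $(-1)^dD^dv=\mu_0-1$. Near $c$ it equals some $Q\in\Pi_{d+1}\subset\Pi_m$. Continue it for $t>c$ as $v=\bar Q+RB$, and continue $z_0$ as the $C^{d-1}$ solution of $z^{(d)}=\phi_q(v)$. For each $t\in(c,1]$, the value $z(t)$ increases to $+\infty$ with $R$. Since $z(c)>0$, compactness gives an $R$ for which $z>0$ on $[c,1]$.

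After both extensions, choose $f$ with $f^{(\ell)}=z$. The function $v$ vanishes outside $[t_1,t_N]$, and since $\ell\ge1$,
\[
(-1)^mD^mv=(-1)^\ell D^\ell\mu_0+\lambda^{-1}\sum\alpha_i\delta_{t_i}\quad\text{on }\RR
\]
for some $\alpha$. This says that $\Gamma g=\int g^{(\ell)}d\mu_0$, so (\ref{KKT}) holds. By (\ref{EL}), $P=1$ on $I$.

{\em The case $\ell>m$.} On $I$, $u_0=\phi_q(w_0+(-1)^dz_0^{(d)})$ satisfies $D^du_0=\mu_0$. Continue it by polynomials so that this equation holds on $(0,1)$. For $R>0$, let $\chi$ minimize
\begin{equation}\label{aux}
\int_c^1\Bigl[\tfrac1p|u_0+\chi|^p+(-1)^dRB^{(d)}\chi\Bigr]
\end{equation}
over the closed convex cone of $\chi\in L_p(0,1)$ with $D^d\chi\ge0$ and $\chi=0$ on $(0,\tau)$. Since $0\le B\in\Wo_{d,q}$, the second term has a nonnegative integral on this cone. Comparison with $\chi=0$ thus bounds $u=u_0+\chi$ in $L_p$, independently of $R$. For $b\le t\le1$ put
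\[
Y(t)=\int_t^1\frac{(s-t)^{d-1}}{(d-1)!}\,\phi_p(u(s))\,ds .
\]
On $I$ we have $(-1)^d(Y-z_0)^{(d)}=w_0$, so $Y-z_0$ is some $Q\in\Pi_\ell$ there. Define $z=Y-\bar Q+RB$. This extends $z_0$, and its derivatives of order less than $d$ vanish at $1$.

The function $Y-\bar Q$ is bounded in $C^1$ independently of $R$, and equals $z_0(c)>0$ at $c$. Hence $z>0$ on $[c,\tau]$ for large $R$. For $t\ge\tau$, the value $z(t)=Y(t)+RB(t)$ is the derivative of (\ref{aux}) in the admissible direction $(\,\cdot-t)_+^{d-1}/(d-1)!$, so $z(t)\ge0$. Varying in the directions $\pm\chi$ gives $\int z^{(d)}\chi=0$.

Let $\tilde\chi$ be the corresponding function on the left, and choose $f$ with $f^{(m)}=u_0+\chi+\tilde\chi$. Then $f\in V$ and $0\le z\in\Wo_{d,q}$. The function $w=\phi_p(f^{(m)})-(-1)^dz^{(d)}$ equals $(-1)^dD^d(\bar Q-RB)$ on $(b,1)$, and has the mirror form on $(0,c)$. It is thus the restriction of a spline on $\RR$ of degree less than $m$, with simple knots among the $t_i$, which vanishes outside $[t_1,t_N]$ and equals $w_0$ on $I$. Hence there is an $\alpha$ with $\lambda\int wg^{(m)}=\sum\alpha_ig(t_i)$ for all $g\in W_{m,p}$. Therefore $\Gamma g=(-1)^d\int z^{(d)}g^{(m)}$. By Lemma \ref{polar}, $\Gamma\in V^+$. Also $\Gamma f=\int z\,d\mu_0=0$, so (\ref{KKT}) holds.

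\medskip\noindent{\em Step 5: the data.}
Condition (\ref{KKT}) is preserved by $(f,\alpha)\mapsto(\theta f,\theta^{p-1}\alpha)$ for $\theta>0$. The range of $\rho_i'$ is an open interval containing zero. So for small $\theta$ we can choose $y^0$ with $\rho_i'(y_i^0-\theta f(t_i))=\theta^{p-1}\alpha_i$. By Theorem \ref{rep}, the estimate for $y^0$ is $\theta f$.

The estimate depends continuously on $y$ in $W_{m,p}$. Indeed, if $y^j\to y$, the estimates are bounded, every weak limit is the minimizer for $y$, and the minimum values converge. The residual terms converge too, and hence so do the $L_p$ norms of the $m$th derivatives. Uniform convexity gives strong convergence.

It follows that $\alpha$, $w$ and $z\in W_{d,\beta}\subset C^2$ also depend continuously on $y$. After the scaling is undone, (\ref{open}) therefore holds for all $y$ near $y^0$, and Step 2 gives the atoms. Finally, if $\fh$ belonged to some $S_M$, then $\mu$ would be a smooth function off a finite set. \eop

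\section{Constrained smoothing splines and finite dimensional duality}\label{DUAL}

For $\Lambda\in W_{m,p}^*$, put
\begin{equation}\label{G}
G(\Lambda)=\sup_{f\in V}\Bigl\{\Lambda f-\tfrac1p\|f^{(m)}\|_p^p\Bigr\}
=\inf\Bigl\{\tfrac1q\|v\|_q^q:\ \int vg^{(m)}\ge\Lambda g\ \text{ for all }g\in V\Bigr\}.
\end{equation}
The two expressions agree because the conjugate of a sum of convex functions, one of them continuous, is the infimal convolution of their conjugates. The second is the dual projection problem of \cite[Theorem 6.1]{R}. That duality holds for all orders.

\begin{thm}\label{dual}
For all $(m,\ell,p)$ and general $L_i$, the functional
\[
\VP^*[\alpha]=\lambda^{1-q}G\Bigl(\sum\alpha_iL_i\Bigr)+\sum\bigl[\rho_i^*(\alpha_i)-\alpha_iy_i\bigr]
\]
has minimum $-\VP[\fh]$ on $\RR^N$, attained at the multipliers of Theorem \ref{rep}. Here $\rho_i^*$ is the convex conjugate of $\rho_i$.
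\end{thm}

\pf Let $\Lambda=\lambda^{-1}\sum\alpha_iL_i$. Since $G$ is positively homogeneous of degree $q$, the first term equals $\lambda G(\Lambda)$. The definitions of $G$ and $\rho_i^*$ give $\VP[\fh]+\VP^*[\alpha]\ge0$. Equality holds if $\alpha_i\in\partial\rho_i(y_i-L_i\fh)$ and $\fh$ attains the supremum in (\ref{G}). The latter condition is (\ref{KKT}). \eop

We now decide when $G$ is itself a finite dimensional object. For point evaluations and a fixed sign in (\ref{cone}), write $G_{N,K}(\alpha,{\bf t},{\bf x})=G(\sum\alpha_i\delta_{t_i})$. The reduction for $\ell=m$ is \cite[Corollary 6.2]{R}.

\begin{thm}[Finite dimensional duality]\label{main}
For $m\ge1$, $\ell\ge0$ and $1<p<\infty$, the following are equivalent.

(a) The triple $(m,\ell,p)$ satisfies (\ref{FT}).

(b) Every estimate has at most $M=3m(d+2)(N+K+1)$ flat or free pieces.

(c) Every estimate has finitely many flat or free pieces.

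(d) For all $N\ge m$ and $K\ge0$, the function $G_{N,K}$ is definable in some o-minimal structure.

\noindent When these conditions hold,
\begin{equation}\label{fin}
G_{N,K}(\alpha,{\bf t},{\bf x})=\sup_{f\in V\cap S_M}\Bigl\{\sum\alpha_if(t_i)-\tfrac1p\|f^{(m)}\|_p^p\Bigr\}.
\end{equation}
This is a problem in $O(N+K)$ real variables. Its objective, feasible set and value are definable in $\RR_{\rm an,exp}$, and are semialgebraic if $p=2$.
\end{thm}

\pf Theorems \ref{count} and \ref{wild} show that (a), (b) and (c) are equivalent. Assume that they hold. Given $f\in V$, let $f_\lambda$ be the estimate for $y_i=f(t_i)$ and $\rho_i(s)=s^2$. From $\VP[f_\lambda]\le\VP[f]$ we get $\|f_\lambda^{(m)}\|_p\le\|f^{(m)}\|_p$, and $f_\lambda(t_i)\to f(t_i)$ as $\lambda\to0$. Since $f_\lambda\in V\cap S_M$, this proves (\ref{fin}).

An element of $S_M$ is specified by $f(0),\ldots,f^{(m-1)}(0)$, the breakpoints, and a type and a polynomial $Q$ for each piece. On a free piece $f^{(m)}=\phi_q(Q)$ with $Q\in\Pi_m$. On a flat piece with $\ell>m$, $f^{(m)}=Q\in\Pi_d$. For $\ell\le m$, flat pieces are also free. For each choice of types, $f^{(m)}$ and $|f^{(m)}|^p$ belong to ${\cal C}^{\RR}$ as functions of the parameters and $t$. Let ${\cal I}$ denote integration from $0$. By Lemma \ref{int}, the functions $f(t)$, $\|f^{(m)}\|_p^p$ and
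\[
\tilde f(t)=\sum_{j=0}^\ell(-1)^j\binom\ell j\,{\cal I}^j(\omega^{(j)}f)(t)
\]
are definable in $\RR_{\rm an,exp}$, jointly in the parameters, ${\bf x}$ and $t$. For $p=2$ they are piecewise polynomial, and so semialgebraic. Leibniz's rule gives $D^\ell\tilde f=\omega f^{(\ell)}$. Since $\tilde f$ is continuous, $f\in V$ if and only if all $\ell$th forward differences of $\tilde f$ with positive step are nonnegative. This condition is definable in the same structure, and hence so is the supremum (\ref{fin}). This proves (d) and the last assertion.

Now suppose that (a) fails. Take $\fh$, $\alpha$ and $I$ from Theorem \ref{wild}, and let $u=\fh^{(m)}$ and $\Lambda=\lambda^{-1}\sum\alpha_i\delta_{t_i}$. For $\tau\in I$, let $\Delta_\tau g$ be the error at $\tau$ of the polynomial interpolant to $g$ at $t_1,\ldots,t_m$. This functional annihilates $\Pi_m$, so $\Delta_\tau g=\int k_\tau g^{(m)}$ for some $k_\tau\in L_q$. By (\ref{KKT}), $\Lambda g\le\int\phi_p(u)g^{(m)}$ on $V$, with equality at $\fh$. The two expressions in (\ref{G}) therefore give
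\[
\tfrac1q\|u\|_p^p+s\,\Delta_\tau\fh\ \le\ G(\Lambda+s\Delta_\tau)\ \le\ \tfrac1q\|\phi_p(u)+sk_\tau\|_q^q,\qquad s\in\RR .
\]
The two bounds have the same value and the same derivative at $s=0$. Hence
\[
\frac{d}{ds}G(\Lambda+s\Delta_\tau)\Big|_{s=0}=\Delta_\tau\fh .
\]
The functional $\Lambda+s\Delta_\tau$ is a combination of evaluations at $t_1,\ldots,t_N,\tau$, with coefficients which are polynomial in $(s,\tau)$. If $G_{N+1,0}$ were definable, then $\tau\mapsto\Delta_\tau\fh$ would be definable on $I$. So would $\fh$, which differs from it by a polynomial. But if $\ell<m$, then $\fh^{(\ell)}$ has infinitely many isolated zeros in $I$. If $\ell>m$, then $\fh^{(\ell)}$ has infinitely many atoms in $I$. Both contradict o-minimality, so (d) fails. \eop

\begin{cor}
For $p=2$, the functions $G_{N,K}$ are all semialgebraic if and only if $|\ell-m|\le2$ or $|\ell-m|\ge m$. For monotone fits this means $m\le3$, and for convex fits it means $m\le4$.
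\end{cor}

\section{Change point estimation}\label{CP}

Let $V^K$ be the union of the cones (\ref{cone}) over ${\bf x}\in[0,1]^K$ and both signs. For $\ell\le m$, it is the class of functions whose $\ell$th derivative changes sign at most $K$ times. Riedel \cite[Theorem 7.1]{R} proved that optimal change points exist for $\ell=m$, and conjectured this for $\ell<m$. His argument needs continuity of the dual functional in ${\bf x}$. A short primal argument avoids that issue.

\begin{thm}\label{exist}
For all $(m,\ell,p)$, all $K$ and general $L_i$, the functional (\ref{VP}) attains its minimum on $V^K$.
\end{thm}

\pf Let $f_j\in V_{\omega_j}$ be a minimizing sequence. Along a subsequence, $f_j\to f$ weakly in $W_{m,p}$ and uniformly, the sign in (\ref{cone}) is constant, and the change points converge. Then $\omega_j\to\omega$ with all derivatives. For each test function $\psi\ge0$, the inequality $(-1)^\ell\int f_j(\omega_j\psi)^{(\ell)}\ge0$ passes to the limit. So $f\in V_\omega$, and $f$ is a minimizer by weak lower semicontinuity. \eop

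The class $V^K$ is not convex, and the minimizer need not be unique. Theorem \ref{count} allows us to say more.

\begin{thm}
Let $(m,\ell,p)$ be of finite type with $\ell\le m$, let $L_if=f(t_i)$, and let the $\rho_i$ be differentiable. If $\fh\in V_\omega$ minimizes (\ref{VP}) on $V^K$, then the multiplier of the constraint ($\mu$ if $\ell<m$, and $z$ if $\ell=m$) vanishes near every change point. Moreover, there are only finitely many minimizers on $V^K$.
\end{thm}

\pf Here $\lambda\Gamma$ is the gradient of $\VP$ at $\fh$, so $\Gamma$ and $w$ depend on $\fh$ but not on $\omega$. Fix a change point $x$.

Let $\ell=m$. On a short interval on either side of $x$, we have $\omega w\ge0$ throughout or $\omega w<0$ throughout. In the second case $u=0$ there by (\ref{clip}). We could then move the change point across this interval without changing $\fh$, and (\ref{clip}) for the new cone would give $u\ne0$. So $\omega w\ge0$ near $x$, and $z=\phi_p(u)-w=0$ there.

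Let $\ell<m$. By Theorem \ref{count}, on each side of $x$ we have locally $z^{(d)}=\phi_q(Q)$ for a polynomial $Q$. If $z(x)=0$, Taylor's formula shows that either $z\equiv0$ near $x$ on that side, or
\begin{equation}\label{asy}
|z|\sim C|t-x|^r,\qquad|z'|\sim Cr|t-x|^{r-1}\qquad\text{for some }C,r>0 .
\end{equation}
Choose an interval $U\ni x$, relatively open in $[0,1]$, whose closure contains no other zero of $\omega$. Take it so small that on each side of $x$ in $\bar U$, $z$ is identically zero or nowhere zero. Let $\psi$ be smooth on $[0,1]$, positive on $U$ and zero elsewhere.

For small $|\epsilon|>0$, consider on each side of $x$ the set where $\omega(z+\epsilon\psi)<0$. It is empty if $\epsilon\omega>0$ on that side. Otherwise it is the part of that side of $U$ where $|z|/\psi<|\epsilon|$. This is empty if $z(x)\ne0$, and is the whole side if $z\equiv0$ there. In the remaining case, (\ref{asy}) shows that $|z|/\psi$ increases with $|t-x|$ near $x$, and it has a positive lower bound on the rest of the side. So the set is always empty or an interval ending at $x$.

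If it is nonempty on both sides, then $\omega$ has the same sign on both sides, so at least two change points coincide with $x$. We can therefore move one change point from $x$ to the far end of each nonempty interval. The new polynomial $\tilde\omega$ satisfies $\tilde\omega(z+\epsilon\psi)\ge0$. Thus if $g^{(\ell)}=\psi$, then $\fh+\epsilon g\in V^K$ for small $\epsilon$ of both signs, and $\mu(\psi)=\Gamma g=0$. Every smooth function with support in $U$ is a difference of two such functions $\psi$. By density, $\mu$ annihilates all elements of $W_{d,p}$ with support in $U$.

Finally, suppose that $f_j\in V_{\omega_j}$ is a sequence of distinct minimizers. As in Theorem \ref{exist}, we may assume that $\omega_j\to\omega$ and that $f_j$ converges weakly to a minimizer $\fh\in V_\omega$. Choose a smooth $\eta\ge0$ which vanishes near the zeros of $\omega$, with $1-\eta$ supported where the multiplier of $\fh$ vanishes. Let $g_j^{(\ell)}=\eta f_j^{(\ell)}$. For large $j$, $\omega_j$ and $\omega$ have the same sign on the support of $\eta$, so $g_j\in V_\omega$. Hence $\Gamma(f_j-\fh)=\Gamma g_j\ge0$. Strict convexity then gives $\VP[f_j]>\VP[\fh]$ unless $f_j=\fh$, which is a contradiction. \eop

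\section{Discussion}

Constraints below and above the order of the penalty lead to the same obstacle problem, of order $d=|\ell-m|$, with the roles of the constrained derivative and its multiplier exchanged. Knots can accumulate precisely when $d\ge3$ and the forcing term $P$ can be nonzero. This gives condition (\ref{FT}), which also governs the dual functional. When it fails, the exceptional data contain an open set, so they occur with positive probability under Gaussian errors.

The constant in (\ref{M}) has not been optimized. Our nondefinability result concerns the dual functional as a joint function of the multipliers and the measurement times; we have not proved it with the times held fixed. We also do not know whether the number of optimal fits with free change points is finite when $\ell>m$ or when (\ref{FT}) fails.

\begin{thebibliography}{99}

\bibitem{AK} H.~Arai and D.~Kitahara, One-dimensional nonnegative spline smoothing via convex semi-infinite programming with a cutting-plane method, arXiv:2605.03711.

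\bibitem{B} F.~Bernis, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, {\em Comm. Partial Differential Equations} 9 (1984).

\bibitem{CCRS} R.~Cluckers, G.~Comte, J.-P.~Rolin and T.~Servi, Mellin transforms of power-constructible functions, {\em Adv. Math.} (2024); arXiv:2304.04538.

\bibitem{DUX} F.~Deutsch, V.~A.~Ubhaya and Y.~Xu, Dual cones, constrained $n$-convex $L_p$-approximation, and perfect splines, {\em J. Approx. Theory} 80 (1995).

\bibitem{vdD} L.~van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{DMM} L.~van den Dries, A.~Macintyre and D.~Marker, The elementary theory of restricted analytic fields with exponentiation, {\em Ann. of Math.} 140 (1994).

\bibitem{ET} I.~Ekeland and R.~Temam, {\em Convex Analysis and Variational Problems}, North-Holland, 1976.

\bibitem{EA} T.~Elfving and L.-E.~Andersson, An algorithm for computing constrained smoothing spline functions, {\em Numer. Math.} 52 (1988).

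\bibitem{FOO} S.~Fredenhagen, H.~J.~Oberle and G.~Opfer, On the construction of optimal monotone cubic spline interpolations, {\em J. Approx. Theory} 96 (1999).

\bibitem{MSSW} C.~A.~Micchelli, P.~W.~Smith, J.~Swetits and J.~D.~Ward, Constrained $L_p$ approximation, {\em Constr. Approx.} 1 (1985).

\bibitem{MU} C.~A.~Micchelli and F.~Utreras, Smoothing and interpolation in a convex subset of a Hilbert space, {\em SIAM J. Sci. Statist. Comput.} 9 (1988).

\bibitem{OO} H.~J.~Oberle and G.~Opfer, Non-negative splines, in particular of degree five, {\em Numer. Math.} 79 (1998).

\bibitem{R} K.~S.~Riedel, Piecewise convex function estimation: representations, duality and model selection, arXiv:1803.03901.

\bibitem{Rob} H.~Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, {\em J. Optim. Theory Appl.} 31 (1980).

\bibitem{U} F.~Utreras, Smoothing noisy data under monotonicity constraints: existence, characterization and convergence rates, {\em Numer. Math.} 47 (1985).

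\bibitem{W} Y.~Wang, C.~Hu, Z.~Li, Y.~Lin, S.~Lin and S.~He, Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints, arXiv:2403.17675.

\bibitem{Wi} K.-O.~Widman, H\"older continuity of solutions of elliptic systems, {\em Manuscripta Math.} 5 (1971).

\end{thebibliography}

\end{document}
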